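# Near-Optimal Control of Recursive Linearly-solvable Markov Decision Processes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Linearly-solvable Markov Decision Processes (LMDPs) built from finitely many subtasks that have several exits and call each other recursively. The state space is infinite, and for ordinary MDPs of this form the optimal gain cannot be approximated by any algorithm. We show that for LMDPs with rational data, the optimal gain can be approximated within $\epsilon$ in time polynomial in the size of the description and $\log(1/\epsilon)$. The algorithm also returns a history-dependent policy whose long-run average reward is $\epsilon$-optimal. No assumption is made on depth, recurrence or termination of subtasks. We obtain a corresponding result for first-exit problems with strictly negative rewards. When the possible moves are known and can be sampled with bounded reward noise, all levels can be learned from $\tilde O(\epsilon^{-2})$ samples per move. Finally, the gain ceases to be approximable if subtasks may take other subtasks as arguments.

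## 1 Introduction

Hierarchical reinforcement learning [1, 2] describes a large task through a small library of reusable subtasks. The hope is that the cost of finding a good policy depends on the library and not on the number of states that it generates. Subtasks with several exits are the main obstacle, since the right behavior inside such a subtask depends on what happens after each exit.

LMDPs [3] offer a way around this obstacle, because their values compose linearly [4]. Infante, Jonsson and Gómez [5, 6] use this property to represent the globally optimal value function of a two-level hierarchy, most recently in the average-reward setting. Their algorithm guesses the gain, solves one base problem for each exit of each subtask, and corrects the guess at a reference state.

We ask how far global optimality remains tractable when subtasks can call subtasks, including themselves. With recursion, the equations of the base problems are nonlinear, and their solutions can be doubly exponentially small. A good policy may never return to any reference state. For ordinary recursive MDPs, approximating the optimal gain is undecidable. Even approximating the gain of the *uncontrolled* process is not known to be possible in polynomial time (Section 2).

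Optimal control of recursive LMDPs nevertheless turns out to be tractable. Our contributions are the following:

- A formula for the optimal gain of every recursive LMDP in terms of concave programs of polynomial size. It uses one additional kind of base task, whose goal is never to exit (Theorems 3 and 4).
- For rational data, a deterministic algorithm that computes the gain within $\epsilon$ and an $\epsilon$-optimal policy, in time polynomial in the input size and $\log(1/\epsilon)$ (Theorem 4). An analogous algorithm solves first-exit base problems with strictly negative rewards (Theorem 8).
- A sample complexity bound independent of depth, diameter and mixing time, when the moves are known and can be sampled with bounded noise (Corollary 9).
- A proof that the gain cannot be approximated once subtasks can be passed as arguments (Theorem 11).

## 2 Related work

Hierarchies of LMDPs have been studied in [5–8], and repeated subtasks in ordinary MDPs in [9]. Recent work gives sample complexity bounds for learning two levels in parallel [10] and finite-time bounds for average-reward learning with options [11]. These results concern finite state spaces.

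Etessami and Yannakakis [12] prove that any nontrivial approximation of the termination probability of a multi-exit recursive Markov chain is hard for PosSLP, an arithmetic problem not known to be in NP. For multi-exit recursive MDPs, they prove that approximating the optimal termination probability is undecidable [13]. Both results transfer to the expected gain by making termination lead to the only rewarding state, which is absorbing. The general bounds for Newton's method on the underlying equations are exponential in the worst case [14].

Tractable cases include single-exit MDPs with positive total rewards [15] and non-stochastic pushdown systems with mean payoff [16]. Hahn et al. [17] prove convergence of Q-learning for proper recursive MDPs that are single-exit or deterministic. Their multi-exit PAC result assumes a falling expected stack height and does not provide an efficient planner.

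Several of our ingredients are known. Splitting a run at its stack minima, and distinguishing calls that return from calls that do not, is standard for pushdown systems [16, 18]. Our concave program extends the occupancy formulation of entropy-regularized MDPs [19] to grammars, whose entropy is studied in [20, 21]. Its dual is essentially the convex program that Bendkowski, Bodini and Dovgal [22] use to tune combinatorial samplers. Our policy computes prefix probabilities in the manner of Stolcke [23]. The new step is to show that these programs, restricted to suitable parts of the grammar, give exactly the optimal gain and lead to a policy that can be executed efficiently.

## 3 Background

### 3.1 Linearly-solvable Markov Decision Processes

An LMDP has passive dynamics $\mathcal P$, a reward function $\mathcal R$ and a parameter $\eta>0$. In state $s$ the agent chooses a distribution $\pi(\cdot|s)$ on the support of $\mathcal P(\cdot|s)$. A transition to $s'$ has mean reward
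$$\mathcal R(s)-\frac1\eta\log\frac{\pi(s'|s)}{\mathcal P(s'|s)}.$$
In a first-exit problem, the exponentiated optimal value $z=e^{\eta v}$ is linear in its values at the terminal states. It is therefore a combination of the values of *base LMDPs*, each of which requires termination at one given exit [4, 5].

### 3.2 Two tools

We use the following standard results.

**Minimax** [24]. Let $K$ be compact and convex. If $L(f,v)$ is continuous and concave in $f\in K$ and affine in $v\in\mathbb R^n$, then $\sup_f\inf_vL=\inf_v\max_fL$.

**Separation implies optimization** [25, Theorem 6.4.9]. Suppose that a polytope is defined by rational inequalities of polynomial bit length, possibly exponentially many. Suppose also that for any rational point we can find a violated inequality, or confirm that there is none, in polynomial time. Then a rational linear function can be maximized exactly over the polytope in polynomial time.

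All running times count bit operations.

## 4 Recursive Linearly-solvable Markov Decision Processes

We use the pushdown presentation of recursion [12, 18]. A *recursive LMDP* $\mathcal L$ has a finite set $Q$ of local states and a finite set $\Sigma$ of subtask symbols. A state consists of a local state and a stack of symbols. Its *head* $h=qX$ is the local state together with the top symbol. There are three kinds of *moves*:

- An *exit* $qX\to\tau$ removes $X$ and sets the local state to $\tau$.
- A *local move* $qX\to q'Y$ replaces the head.
- A *call* $qX\to q'YZ$ replaces $X$ by $YZ$. Subtask $Y$ starts in $q'$, and $Z$ resumes when $Y$ exits.

Each head has a reward $\mathcal R(h)$ and a passive distribution $\mathcal P(\cdot|h)$ on its moves. Let $\mathcal A$ be the set of moves with positive probability. The initial state is a head $h_0$. For algorithmic statements, $\eta$, $\mathcal R$ and $\mathcal P$ are rational, and $|\mathcal L|$ is the total bit length of the description.

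In the average-reward setting the task is continuing, which means that the stack cannot be emptied from $h_0$. The hierarchies of [6] correspond to stacks of height at most two, where the upper symbol names an equivalence class of subtasks and the lower symbol names the current copy.

A policy maps each history to a distribution on the available moves. For a finite path $\omega$, let $\pi(\omega)$ be the probability that the run begins with $\omega$. Define the *weight* of a move $a$ at $h$ as
$$w(a)=\eta\mathcal R(h)+\log\mathcal P(a|h),$$
and let $w(\omega)$ be the sum of the weights along $\omega$. If $\omega_T$ denotes the first $T$ moves, their total reward $W_T$ satisfies
$$\eta W_T=w(\omega_T)-\log\pi(\omega_T).\tag{1}$$
Our average-reward proofs use only (1), so they hold for arbitrary weights.

The *optimal gain* is $\sup_\pi\mathbb E[\liminf_T W_T/T]$. We will see that it is unchanged if we use $\limsup$, or take the expectation before the limit. Two familiar descriptions of the gain fail under recursion.

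*Example 1 (reference states).* Let the stack be a counter that passively rises with probability $3/4$ and falls with probability $1/4$. At the bottom it stays in place instead of falling. All rewards are zero, so the optimal gain is zero. The first-return generating function of the bottom state is
$$x/4+\tfrac12\big(1-\sqrt{1-3x^2/4}\big).$$
It is below one for $x\le2/\sqrt3$, and its series diverges for larger $x$. Binary search with the reference-state test of [6] would thus converge to $\eta^{-1}\log(\sqrt3/2)<0$, although all states communicate.

*Example 2 (finite horizons).* Let $\eta=1$. The process first pushes symbols with reward $0$, and at each step passively switches to a second phase with probability $1/2$. It then pops its symbols with reward $1$ each, and is finally absorbed with reward $0$. The optimal $T$-step reward is at least $(1-\log2)T/2-O(1)$. Yet every run visits rewarding states only finitely often, and the optimal gain is zero.

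## 5 Hierarchical Decomposition for Recursive LMDPs

### 5.1 Base tasks

A *task* is a pair $[h,\kappa]$, where $h$ is a head and $\kappa\in Q\cup\{\infty\}$. The *finite* task $[h,\tau]$ is to start from the one-symbol state $h$ and empty the stack in local state $\tau$. The *infinite* task $[h,\infty]$ is never to empty it. Tasks decompose according to the following rules, for all $\tau\in Q$ and $\kappa\in Q\cup\{\infty\}$:

| | Move $a$ | Rule |
|---|---|---|
| R1 | $h\to\tau$ | $[h,\tau]\Rightarrow a$ |
| R2 | $h\to h'$ | $[h,\kappa]\Rightarrow a\,[h',\kappa]$ |
| R3 | $h\to q'YZ$ | $[h,\kappa]\Rightarrow a\,[q'Y,\tau]\,[\tau Z,\kappa]$ |
| R4 | $h\to q'YZ$ | $[h,\infty]\Rightarrow a\,[q'Y,\infty]$ |

These $O(|\mathcal A||Q|^2)$ rules form a context-free grammar. Repeatedly rewriting the leftmost task emits a legal path, one move per step.

A call is *closed* in a path if the stack later returns to the height that it had before the call. A closed call completes a finite task $[q'Y,\tau]$. Splitting at the first such return shows that the derivation trees of a finite task correspond bijectively to the paths that accomplish it.

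A finite task is *feasible* if such a path exists. We find the feasible tasks by repeatedly marking a finite task when one of its rules has only marked tasks on the right side. We call that rule its *witness*. Infeasible finite tasks, and all rules that mention them, are deleted.

### 5.2 Classes

Each rule for $[h,\infty]$ ends with exactly one infinite task $[h',\infty]$. We view it as an edge from $h$ to $h'$, which in case R3 is *labelled* by the finite task $[q'Y,\tau]$. Let $\mathcal H$ be the part of this multigraph that is reachable from $h_0$.

Consider a finite or infinite path from a head that never empties the stack. Call a time *low* if the stack is never shorter later in the path. Time zero is low, the last time of a finite path is low, and an infinite path has infinitely many low times. Between consecutive low times there is either a local move, a call that is not closed, or a closed call with its completion. These are the cases R2, R4 and R3. Hence:

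> **(D)** Every such path from a head of $\mathcal H$ is encoded by a walk in $\mathcal H$, together with a derivation tree for each label on the walk.

A *class* $C$ is a strongly connected component of $\mathcal H$ that contains an edge. By (D), a continuing task has at least one class. The grammar $\mathcal G_C$ consists of the edges inside $C$, together with all rules of the finite tasks reachable from their labels (including the labels themselves).

### 5.3 Flows

The definitions in this subsection apply to any grammar with rule weights $w_r$ in which every task has a rule. In our grammars, $w_r$ is the weight of the move that $r$ emits.

Let $\ell(r)$ be the left side of $r$, and let $n_{rj}$ count the occurrences of task $j$ on its right side. For a vector $f\ge0$ indexed by rules, define
$$f(i)=\sum_{\ell(r)=i}f_r,\qquad |f|=\sum_rf_r,\qquad \Phi(f)=\sum_rf_r\Big(w_r-\log\frac{f_r}{f(\ell(r))}\Big),$$
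where terms with $f_r=0$ vanish. The function $\Phi$ is continuous, concave and positively homogeneous. We call $f$

- a *circulation* if $|f|=1$ and $f(j)=\sum_rn_{rj}f_r$ for all $j$;
- a *unit flow from $i^*$* if $f(j)=\mathbb I\{j=i^*\}+\sum_rn_{rj}f_r$ for all $j$.

We say that $f$ is *positive* if all its entries are. It then defines rule probabilities $p_r=f_r/f(\ell(r))$.

Each $\mathcal G_C$ has a positive circulation. Indeed, each of its rules occurs in some closed walk in $C$ whose labels are completed by finite derivation trees. The normalized rule counts of such a walk form a circulation, and we can average these circulations over the rules.

**Lemma 1.** *If a grammar has a circulation, then the maximum of $\Phi$ over circulations equals the infimum of those $g$ for which some vector $x>0$ satisfies*
$$\sum_{\ell(r)=i}e^{w_r-g}\prod_jx_j^{n_{rj}}\le x_i\qquad\text{for all tasks }i.\tag{2}$$

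*Proof.* For $f$ in the probability simplex, let
$$L(f,v)=\Phi(f)+\sum_rf_r\Big(\sum_jn_{rj}v_j-v_{\ell(r)}\Big).$$
Then $\inf_vL(f,v)$ equals $\Phi(f)$ for circulations and $-\infty$ otherwise. Maximizing first over the conditional probabilities $f_r/f(i)$ and then over the marginals $f(i)$ gives
$$\max_fL(f,v)=\max_i\Big(\log\sum_{\ell(r)=i}e^{w_r+\sum_jn_{rj}v_j}-v_i\Big).$$
The claim follows from the minimax theorem with $x=e^v$. ∎

**Lemma 2.** *Let $f$ be a positive unit flow from $i^*$, and suppose that every task is reachable from $i^*$. Then the random derivation from $i^*$ with probabilities $p_r$ uses rule $r$ exactly $f_r$ times in expectation. In particular, it is almost surely finite.*

*Proof.* Let $J_{ij}=\sum_{\ell(r)=i}p_rn_{rj}$. The row vector $\bar f=(f(i))_i$ satisfies $\bar f=\mathbf 1_{i^*}+\bar fJ$. For every $K$, therefore,
$$\bar f=\sum_{k<K}\mathbf 1_{i^*}J^k+\bar fJ^K.$$
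So row $i^*$ of $\sum_kJ^k$ is finite. By reachability all rows are finite, and $J^K\to0$. Thus $\bar f=\sum_k\mathbf 1_{i^*}J^k$, which is the vector of expected task counts. The expected count of $r$ is $f(\ell(r))p_r=f_r$. ∎

### 5.4 The optimal gain

Define
$$\rho=\frac1\eta\,\max_{C}\ \max\{\Phi(f): f\text{ is a circulation of }\mathcal G_C\}.\tag{3}$$

**Theorem 3.** *In a continuing recursive LMDP, every policy satisfies $\limsup_TW_T/T\le\rho$ almost surely, and $\limsup_T\mathbb E[W_T]/T\le\rho$.*

*Proof.* Fix $g>g'>\eta\rho$. For each class $C$, Lemma 1 gives a vector $x^C>0$ that satisfies (2) in $\mathcal G_C$ with $g'$ in place of $g$.

For a finite task $i$, let $z_i(g)=\sum_\omega e^{w(\omega)-g|\omega|}$, summed over the paths that accomplish $i$. If $i$ belongs to $\mathcal G_C$, so do all its rules. Induction on the height of derivation trees then gives
$$z_i(g)\le z_i(g')\le x_i^C.$$
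Let $V$ be the set of finite tasks that belong to at least one $\mathcal G_C$.

Define a matrix $M$ on the heads of $\mathcal H$ by summing over edges. An unlabelled edge $r$ contributes $e^{w_r-g}$. An edge with label $i\in V$ contributes $e^{w_r-g}z_i(g)$. Other edges contribute zero. The matrix $M$ has finite entries and is block triangular with respect to the components of $\mathcal H$. Diagonal blocks of components that are not classes are zero. By (2), the block of a class satisfies $M_Cx^C\le e^{g'-g}x^C$, with $x^C$ restricted to infinite tasks. Hence the spectral radius of $M$ is less than one.

Let $\Omega_h$ be the set of finite paths from $h$ that do not empty the stack and whose closed calls all complete tasks in $V$. By (D), for each head $h$ of $\mathcal H$,
$$\sum_{\omega\in\Omega_h}e^{w(\omega)-g|\omega|}\le\sum_{k\ge0}(M^k\mathbf 1)(h)<\infty.\tag{4}$$

The walk of an infinite run stays in one class $C$ from some low time $t_0$ onward. Every call made from then on that is closed completes a task of $\mathcal G_C$. So if $\omega^0$ is the prefix up to $t_0$ and $h$ is its last head, then $\omega_T\in\omega^0\Omega_h$ for all $T\ge t_0$.

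Now fix any such prefix $\omega^0$. By (1), the inequality $\eta W_T\ge gT$ implies $\pi(\omega_T)\le e^{w(\omega_T)-gT}$. Therefore (4) gives
$$\sum_T\Pr\big[\omega_T\in\omega^0\Omega_h\text{ and }\eta W_T\ge gT\big]<\infty.$$
By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. There are countably many prefixes, so $\limsup_T\eta W_T/T\le g$ almost surely. Letting $g$ decrease to $\eta\rho$ proves the first claim.

Finally, $\mathbb E[e^{\eta W_T}]\le e^{bT}$ for $b=\log\sum_ae^{w(a)}$. Hence $\Pr[\eta W_T/T>b+y]\le e^{-y}$ for all $y\ge0$. The positive parts of $W_T/T$ are thus uniformly integrable, and the reverse Fatou lemma gives the second claim. ∎

## 6 Algorithms

The solutions of (2) can be doubly exponentially large or small, whereas circulations lie in a simplex. Our algorithms therefore work only with flows.

### 6.1 Average-reward problems

> **Algorithm 1.** Input: $\mathcal L$ and $\epsilon\in(0,1)$.
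> 1. Build the rules, delete infeasible tasks and find the classes.
> 2. For each class $C$, compute a positive circulation $f^C$ that maximizes $\Phi$ within $\eta\epsilon/2$ (Lemma 5).
> 3. Estimate each $\Phi(f^C)/\eta$ within $\epsilon/4$. Let $\hat\rho$ be the largest estimate, and $C$ its class.
> 4. Return $\hat\rho$ and the following policy: move deterministically to a head $h^*\in C$, and then follow the policy of Lemma 6 for $f^C$ from $[h^*,\infty]$, with $\zeta=1$.

**Theorem 4.** *For every continuing recursive LMDP with rational data, Algorithm 1 runs in time polynomial in $|\mathcal L|$ and $\log(1/\epsilon)$, and $|\hat\rho-\rho|\le\epsilon$. Its policy satisfies*
$$\liminf_TW_T/T\ge\rho-\epsilon\ \text{ almost surely},\qquad\liminf_T\mathbb E[W_T]/T\ge\rho-\epsilon.$$
*At step $t$, the policy computes its distribution, as a list of unnormalized floating-point weights, in time polynomial in $|\mathcal L|$, $\log(1/\epsilon)$ and $\log(t+2)$.*

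Together with Theorem 3, this shows that $\rho$ is the optimal gain. Rationality is needed only for the running times. We prove the theorem through three lemmas.

**Lemma 5.** *Let $\mathcal F\subseteq\{f\ge0:|f|\le B\}$ be a nonempty, explicitly given rational polytope. Suppose that the weights can be computed to any number of bits in polynomial time. Then a rational $f\in\mathcal F$ with $\Phi(f)\ge\max_{\mathcal F}\Phi-\zeta$ can be found in time polynomial in the input size, $\log B$ and $\log(1/\zeta)$. If $\mathcal F$ has a positive point, $f$ can be chosen positive.*

*Proof.* Let $N$ be the number of rules, and write $\psi(x,y)=-x\log(x/y)$ for $0\le x\le y$. Fix an integer $D\ge12NB/\zeta$. For $1\le k\le D$, let $\lambda_k$ be an upper approximation of $-\log(k/D)$ with error at most $1/(2D^2)$ and $O(\log D)$ bits, computed on demand by a fixed procedure. Define
$$\psi_D(x,y)=\min_{1\le k\le D}\big(ky/D-x+\lambda_kx\big).$$
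The inequality $\log u\le u-1$ gives $\psi\le\psi_D$. For $y>0$, the choice $k=\max(1,\lceil Dx/y\rceil)$ gives $\psi_D\le\psi+2y/D$, and both functions vanish at $y=0$. Replacing $\psi$ by $\psi_D$, and each $w_r$ by a rational $\tilde w_r$ within $1/D$, therefore changes $\Phi$ on $\mathcal F$ by at most $3NB/D\le\zeta/4$.

The modified problem is the linear program
$$\max\sum_r(\tilde w_rf_r+u_r)\quad\text{subject to}\quad f\in\mathcal F,\quad0\le u_r\le\psi_D\big(f_r,f(\ell(r))\big).$$
The sequence $\lambda_k$ is convex, since its second differences are at least $1/k^2-1/D^2\ge0$. Binary search thus finds the minimizing $k$ in $\psi_D$ exactly, which provides a polynomial-time separation procedure. We can consequently solve the program exactly, obtaining $f'\in\mathcal F$ with $\Phi(f')\ge\max_{\mathcal F}\Phi-\zeta/2$.

If $\mathcal F$ has a positive point, linear programming finds one, say $f^0$. On $\mathcal F$ we have $|\Phi|\le U:=B(1+\max_r|w_r|+\log N)$. By concavity, replacing $f'$ with $(1-\delta)f'+\delta f^0$ loses at most $\zeta/2$ when $0<\delta\le\min(1,\zeta/(4U))$. ∎

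A random derivation chooses the exit of a subtask at the moment of the call. An agent that committed to this exit would lose the entropy of that choice. Our agent instead keeps a posterior over exits and plays the resulting mixture of moves.

**Lemma 6.** *Let $p$ be rational rule probabilities on a grammar made of rules R1–R4. Let $\nu(\omega)$ be the probability that the leftmost derivation from $[h^*,\kappa^*]$ begins by emitting $\omega$. For $0<\zeta\le1$, there is a policy $\pi$ from $h^*$ such that*
$$e^{-\zeta}\nu(\omega)\le\pi(\omega)\le e^{\zeta}\nu(\omega)\qquad\text{for every finite path }\omega.$$
*Its step $t$ takes time polynomial in the input size and $\log((t+2)/\zeta)$.*

*Proof.* Let $p(a,\kappa)$ be the total probability of the rules of $[h,\kappa]$ that emit $a$, where $h$ is the head of $a$. For a call $a$, split this number into terms $p(a,\kappa',\kappa)$ according to the first task $[q'Y,\kappa']$ on the right side. Absent rules have probability zero.

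The policy keeps two vectors $o$ and $u$ indexed by $Q\cup\{\infty\}$, and an auxiliary stack. Initially $o=\mathbf 1_{\kappa^*}$ and $u=\mathbf 1$. After a move $a$ it updates them as follows.

- *Local move:* keep $o$, and set $u'(\kappa)=u(\kappa)p(a,\kappa)$.
- *Call:* push $o$ and the matrix $G(\kappa',\kappa)=u(\kappa)p(a,\kappa',\kappa)$. Set $o'(\kappa')=\sum_\kappa o(\kappa)u(\kappa)p(a,\kappa',\kappa)$ and $u'=\mathbf 1$.
- *Exit to $\tau$:* pop the saved pair $(o^-,G)$. Set $o'=o^-$ and $u'(\kappa)=G(\tau,\kappa)u(\tau)p(a,\tau)$.

Suppose that the current stack level was opened with head $h^\circ$. In exact arithmetic, the updates preserve two invariants:

- $o(\kappa)$ is the probability of emitting the moves up to that opening and then having leftmost task $[h^\circ,\kappa]$.
- $u(\kappa)$ is the probability that a derivation from $[h^\circ,\kappa]$ begins with the moves made since.

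For the exit update, note that a closed call must have used R3 with the observed exit $\tau$, and that the derivation of the called task is independent of $\kappa$. It follows that
$$\hat\nu(\omega):=\sum_\kappa o(\kappa)u(\kappa)\qquad\text{and}\qquad m(\omega a):=\sum_\kappa o(\kappa)u(\kappa)p(a,\kappa)$$
equal $\nu(\omega)$ and $\nu(\omega a)$. The policy plays $a$ with probability proportional to $m(\omega a)$. For a final exit that completes the derivation, we set $\hat\nu(\omega a)=m(\omega a)$.

Now compute each new number of step $t\ge0$ from the stored numbers in floating point, within a factor $e^{\pm\delta_t}$, where $\delta_t=\zeta/(12(t+1)^2)$. Only sums and products of nonnegative numbers occur, and nonzero probabilities are at least $(\min_rp_r)^{t+1}$, the minimum being over positive $p_r$. Both mantissas and exponents therefore have the required length. From here on, $\hat\nu$ and $m$ denote the exact expressions above evaluated on the stored numbers. Put $\Delta=\sum_t\delta_t\le\zeta/6$. We need three estimates.

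(a) By induction, the logarithmic error of $o$ is at most the sum of $\delta_t$ up to the opening of the current level. That of $u$ is at most the sum since the opening. The exit update preserves this because the errors of $G$ and $u$ come from disjoint time intervals. Thus $\hat\nu(\omega)=e^{\pm\Delta}\nu(\omega)$.

(b) Since $\sum_am(\omega a)=\hat\nu(\omega)$, we have $\pi(a|\omega)=e^{\pm2\delta_t}m(\omega a)/\hat\nu(\omega)$.

(c) For a local move or a call, $m(\omega a)=e^{\pm\delta_t}\hat\nu(\omega a)$. For an exit that closes a call made at time $t'$, the factor is $e^{\pm(\delta_t+2\delta_{t'})}$, because $\sum_\kappa o^-(\kappa)G(\tau,\kappa)=e^{\pm2\delta_{t'}}o(\tau)$.

Each call is closed at most once. Multiplying (b) along the path and telescoping with (c) gives $\pi(\omega)=e^{\pm5\Delta}\hat\nu(\omega)$. Estimate (a) completes the proof. ∎

The observed moves do not determine the rules used so far, and the ambiguity can grow with the stack. The next lemma shows that this has no effect on the gain.

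**Lemma 7.** *Let $f$ be a positive circulation of $\mathcal G_C$, let $h^*\in C$, and let $\nu$ be the law of the moves emitted from $i^*=[h^*,\infty]$. Then, $\nu$-almost surely,*
$$\liminf_T\frac{w(\omega_T)-\log\nu(\omega_T)}T\ge\Phi(f).$$

*Proof.* Call $T$ a *renewal time* if the only pending task after $T$ steps is $i^*$, and write $E_T$ for this event. Erase $i^*$ from all right sides. In the resulting grammar, every task is still reachable from $i^*$, and $f/f(i^*)$ is a positive unit flow. By Lemma 2, the segments between renewal times $T_0<T_1<\cdots$ are finite, independent and identically distributed, with expected rule counts $f/f(i^*)$.

Let $r_t$ be the rule used at step $t$, and let $Y_T=\sum_{t<T}(w_{r_t}-\log p_{r_t})$. Since $|f|=1$, the strong law of large numbers gives
$$Y_{T_k}/T_k\to\Phi(f),\qquad T_{k+1}/T_k\to1.$$

On $E_T$, the path $\omega_T$ determines the rules. Calls closed in $\omega_T$ used R3 with the observed exit, and all other calls used R4, since no finite task is pending. Hence, on $E_T$,
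$$\prod_{t<T}p_{r_t}=\nu(\omega_T)\Pr[E_T\mid\omega_T].$$
Conditioning on $\omega_T$ shows that the event
$$E_T\cap\{\Pr[E_T\mid\omega_T]\le T^{-2}\}$$
has probability at most $T^{-2}$. By the Borel–Cantelli lemma, almost surely all sufficiently large renewal times satisfy
$$w(\omega_T)-\log\nu(\omega_T)\ge Y_T-2\log T.$$
The left side decreases by at most $\max_a|w(a)|$ per step. Since $T_{k+1}/T_k\to1$, the asymptotic bound extends to all $T$. ∎

*Proof of Theorem 4.* There are at most $|Q||\Sigma|$ classes, so Lemma 5 gives the running time. The tolerances ensure that $|\hat\rho-\rho|\le\epsilon$, and that the chosen class has $\Phi(f^C)\ge\eta(\rho-\epsilon)$.

To reach $h^*$, take a simple path in $\mathcal H$ and expand its labels using witness rules. A witness refers only to tasks marked earlier, so the expansion terminates. It takes polynomial time per move, and it changes $W_T$ by a constant for large $T$.

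Afterwards the policy never uses the stack below $h^*$. By Lemma 6, its law is absolutely continuous with respect to $\nu$, and $|\log\pi(\omega_T)-\log\nu(\omega_T)|\le1$. Lemma 7 and (1) give the almost sure bound. Since $\eta W_T/T\ge\min_aw(a)$, Fatou's lemma gives the bound in expectation. ∎

### 6.2 First-exit problems

We now let the episode end when the stack empties. For a feasible finite task $i$, let $z_i=\sum_\omega e^{w(\omega)}$, summed over the paths that accomplish $i$, and let $\nu^*(\omega)=e^{w(\omega)}/z_i$. By (1), a policy that accomplishes $i$ almost surely has expected total reward
$$\big(\log z_i-\mathrm{KL}(\pi\|\nu^*)\big)/\eta.\tag{5}$$
The optimal value of this base LMDP is therefore $\eta^{-1}\log z_i$.

**Theorem 8.** *Suppose that the data are rational and all rewards $\mathcal R(h)$ are strictly negative. For each feasible finite task, the optimal value can be computed within $\epsilon$ in time polynomial in $|\mathcal L|$ and $\log(1/\epsilon)$. So can a policy that accomplishes the task almost surely and is $\epsilon$-optimal in expected total reward. Its time per step is as in Theorem 4.*

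*Proof.* Let $c=\min_h(-\mathcal R(h))>0$. Fix the task $i^*$ and keep only the tasks reachable from it. The paths that accomplish a task form a prefix-free set, so their passive probabilities sum to at most one. Moreover,
$$e^{w(\omega)}\le e^{-\eta c|\omega|}\mathcal P(\omega).$$
Hence $0<z_i\le1$ for all $i$, and $\nu^*$ has finite expected length.

The law $\nu^*$ is generated by the rule probabilities $e^{w_r}\prod_jz_j^{n_{rj}}/z_{\ell(r)}$, whose product over a tree telescopes. Its expected rule counts thus form a positive unit flow $f^*$, and
$$\Phi(f^*)=\log z_{i^*}=\mathbb E_{\nu^*}[w(\omega)-\log\nu^*(\omega)]\le-\eta c|f^*|,$$
where the last step is Jensen's inequality. For any positive unit flow $f$ with path law $\nu$, Lemma 2 and the bijection between trees and paths give
$$\Phi(f)=\log z_{i^*}-\mathrm{KL}(\nu\|\nu^*).$$

Find a positive unit flow $f^0$ by linear programming. The last two displays imply $|f^*|\le-\Phi(f^0)/(\eta c)$. We can therefore compute a bound $B$ of polynomial bit length on both $|f^0|$ and $|f^*|$. Apply Lemma 5 to the unit flows with $|f|\le B$, using $\zeta=\min(1,\eta\epsilon/8)$. This yields a positive $f$ with $\mathrm{KL}(\nu\|\nu^*)\le\zeta$, so $\Phi(f)/\eta$ approximates the value.

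Let $\pi$ be the policy of Lemma 6. It accomplishes the task almost surely because $\nu$ does. The negative part of $\log(\nu/\nu^*)$ has $\nu$-expectation at most one, so $\mathbb E_\nu|\log(\nu/\nu^*)|\le\zeta+2$. Hence
$$\mathrm{KL}(\pi\|\nu^*)\le\zeta+\mathrm{KL}(\nu\|\nu^*)+(e^\zeta-1)(\zeta+2)\le8\zeta,$$
and (5) completes the proof. ∎

With zero rewards, the numbers $z_i$ are termination probabilities, whose approximation is PosSLP-hard [12]. Our proof applies unchanged to the weights $w(a)=\log\gamma+\log\mathcal P(a|h)$ for a rational $\gamma\in(0,1)$. Thus the *discounted* termination probabilities of any probabilistic pushdown automaton can be approximated to relative error $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$, even when $\gamma$ is given in binary.

### 6.3 Learning

Suppose that the agent knows $\mathcal A$ and $\eta$, but neither $\mathcal R$ nor $\mathcal P$. A *query* of a move $a$ returns the reward received for playing $a$ with probability one. This is $r+\eta^{-1}\log\mathcal P(a|h)$, where $r\in[0,1]$ is an independent sample with mean $\mathcal R(h)$.

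**Corollary 9.** *For a continuing recursive LMDP, $O(|\mathcal A|\epsilon^{-2}\log(2|\mathcal A|/\delta))$ queries and polynomial computation suffice to find, with probability at least $1-\delta$, a policy with the guarantees of Theorem 4.*

*Proof.* A query of $a$ has mean $w(a)/\eta$. By Hoeffding's inequality, the stated number of queries gives rational estimates of all these means within $\epsilon/3$, with probability at least $1-\delta$. Using the estimates changes (3) by at most $\epsilon/3$. By (1), it also changes $W_T/T$ by at most $\epsilon/3$, for every policy and every path. Run Algorithm 1 on the estimated weights with accuracy $\epsilon/3$. ∎

## 7 Consequences and limits

The same program gives the growth rate of a weighted grammar, with no connectivity assumption and no bound on the values of its generating functions.

**Corollary 10.** *Consider a context-free grammar in Chomsky normal form that has positive rational weights and generates an infinite language. Let $c_n$ be the total weight of its derivation trees with $n$ leaves. Then $\limsup_nn^{-1}\log c_n$ can be approximated within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

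*Proof.* Remove useless symbols, and let $w_r$ be the logarithm of the weight of $r$. Since the language is infinite, some symbol derives a word in which it is the only nonterminal, using at least one rule. The normalized rule counts form a circulation.

A tree with $n$ leaves uses $2n-1$ rules. Consider the series $\sum_nc_ne^{-g(2n-1)}$. If (2) has a positive solution, induction on tree height shows that the series converges. Conversely, if it converges, then so does the corresponding series of every symbol, and their sums solve (2). By Lemma 1 the growth rate is $2\max\Phi$, which Lemma 5 approximates. ∎

Finally, we let subtasks take sequences of subtasks as arguments, as in macro grammars [26]. A state is now a word of terms $F(u_1,\dots,u_k)$, whose arguments are themselves words. A move rewrites the leftmost term by one of finitely many rules, substituting its arguments. Rewards and passive rule probabilities depend only on the leading symbol.

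**Theorem 11.** *For LMDPs whose subtasks take subtasks as arguments, no algorithm approximates $\sup_\pi\mathbb E[\liminf_TW_T/T]$ within $1/5$, even with $\eta=1$ and rewards in $\{0,1\}$.*

*Proof.* Like [13], we reduce from probabilistic automata. Let $\theta$ be the supremum of the acceptance probabilities of an automaton with rational transition matrices $M_\sigma$. It is undecidable to distinguish $\theta\ge3/4$ from $\theta\le1/4$ [27, 28]. Let the states be $1,\dots,k$, with initial state $1$. Add a letter whose matrix is the identity, and let $d\ge2$ be a common denominator of all entries.

Introduce symbols $b_1,\dots,b_k$, each erased in one move. Symbol $b_i$ has reward $1$ if $i$ is accepting, and all other rewards are $0$. Start from $S$, and use uniform passive probabilities on the rules
$$S\to F(b_1,\dots,b_k)\,S,\qquad F(x_1,\dots,x_k)\to x_1,\qquad F(x_1,\dots,x_k)\to F(y_1^\sigma,\dots,y_k^\sigma),$$
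where $y_i^\sigma$ concatenates $dM_\sigma(i,j)$ copies of $x_j$ for each $j$.

After choosing $\sigma_1,\dots,\sigma_n$, the first argument has $d^n$ symbols. Their mean reward is the acceptance probability of $\sigma_n\cdots\sigma_1$. Building this argument takes $O(n)$ steps and control cost $O(n)$. By padding with the identity letter and repeating the cycle, we obtain gains arbitrarily close to $\theta$.

Conversely, the fraction of rewarding steps is at most $\theta$ whenever the state is $S$. A run that visits $S$ finitely often has only finitely many rewarding steps. Also, $\mathbb E[\mathcal P(\omega_T)/\pi(\omega_T)]\le1$, so Markov's inequality and the Borel–Cantelli lemma give
$$\limsup_TT^{-1}\log\big(\mathcal P(\omega_T)/\pi(\omega_T)\big)\le0$$
almost surely. The optimal gain is therefore exactly $\theta$. ∎

## 8 Conclusion

For LMDPs, a finite library of subtasks can be controlled near-optimally at a cost polynomial in the library, even with several exits and unbounded recursion. The result fails for ordinary MDPs, and it fails for LMDPs once subtasks can be passed as arguments.

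Our average-reward guarantee is asymptotic in time, and the initial transient can be exponentially long. The learning method is model-based and requires access to individual moves. We leave open whether a model-free method can achieve comparable guarantees along a single trajectory.
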